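# On stopping the hyperbolic secant walk: the arcsine families and reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the strict and large arcsine distributions of Letac and Mora are the laws of explicit stopping times of the NEF-GHS random walk, although this walk jumps in both directions. The walk starts from a sum of two exponential variables, and its drift must be at least the slope of the boundary. The rule does not use the drift, and for drifts above the slope its expected consumption of variates is within two of the information bound. We also consider any random walk or Lévy process with positive drift, exponential moments and a zero-mean tilt interior to its exponential family. A law on the time set with an exponential moment is reciprocal to such a process if and only if it is the law of a stopping time that translates some initial distribution and is independent of the final position.

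## 1. Introduction

A natural exponential family is determined by its variance as a function of its mean. Morris (1982) found the six types for which this function is a polynomial of degree at most two, and Letac and Mora (1990) found six more of degree three. One of Morris's types is the NEF-GHS family, with density

$$f_{\rho,\lambda}(x)=(1+\lambda^2)^{-\rho/2}e^{x\arctan\lambda}f_\rho(x),\qquad 
f_\rho(x)=\frac{2^{\rho-2}}{\pi\Gamma(\rho)}\Big|\Gamma\Big(\frac{\rho+ix}{2}\Big)\Big|^2$$

and mean $\rho\lambda$. Here $f_\rho$ is the generalized hyperbolic secant density (Harkness and Harkness, 1968).

Devroye (1993) gave rejection generators for this family (see also Devroye and Hill, 2025), and remarked that some cubic families have similar representations. We ask whether there is a construction behind the resemblance. A Poisson variate can be obtained by counting exponential variates. Can one obtain these cubic families by counting NEF-GHS variates?

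For four cubic types, the analogous question has a classical answer. Up to affine maps, the inverse Gaussian, Ressel, Abel and Takács laws are those of the times at which Brownian, gamma, Poisson and negative binomial processes reach a straight line. Letac and Mora explained this by their notion of reciprocity, together with the fact that these processes do not jump over the line.

The other two types, the strict and large arcsine families, are related analytically to the NEF-GHS family in the same way (Letac and Mora, 1990; Hassairi and Letac, 2025). But the NEF-GHS walk does jump over the line. To our knowledge, no stopping time interpretation of this relation has been given.

We allow the process to start at a random point. Call a finite stopping time $T$ of a process $S$ an **exact passage of height $a$ with offset $\nu$** if

$$S_0\sim\nu,\qquad S_T-a\sim\nu,\qquad S_T\text{ is independent of }T.$$

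Auxiliary randomness is permitted, provided that the increments after time $t$ are independent of everything seen up to $t$. The classical hitting times have $\nu=\delta_0$. We prove three things.

(i) A short rule gives exact passages with a gamma(2) offset for a class of walks that includes the NEF-GHS walks with nonnegative drift. For these it produces the strict arcsine laws, and with a sloping boundary the large arcsine laws (Theorem 1 and Corollary 1).

(ii) In this class, apart from purely exponential steps, no gamma offset of the same rate and smaller shape works for all heights (Theorem 2).

(iii) Under the conditions in the abstract, reciprocity is equivalent to the existence of an exact passage (Theorem 3).

The closest earlier results are Kendall's identity and the ballot theorem (Kendall, 1957; Takács, 1967; Burridge et al., 2014), which require one-sided jumps. There are extensions to exponential upward jumps (Borovkov and Dickson, 2008) and to lattice walks that rise by at most two units (Vidmar, 2013). All of these concern the first passage over a boundary, whereas our rule may let the walk cross several times. A rejection generator for the strict arcsine law with known parameters was given by Bar-Lev and Ridder (2018).

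## 2. The arcsine distributions

Define polynomials $p_n$ by $\exp(x\arcsin z)=\sum_n p_n(x)z^n/n!$. They satisfy

$$p_0=1,\qquad p_1=x,\qquad p_{n+2}=(x^2+n^2)\,p_n. \tag{1}$$

Let $a>0$ and $\lambda\ge b\ge0$, and put $\beta=\pi/2-\arctan\lambda$. The arcsine distribution with these parameters is

$$P(T=n)=\frac{a}{a+bn}\,\frac{p_n(a+bn)}{n!}\,(\sin\beta)^n e^{-\beta(a+bn)},\qquad n\ge0. \tag{2}$$

It is called *strict* if $b=0$ and *large* if $b>0$. For $\lambda>b$, its mean is $u=a/(\lambda-b)$ and its variance is $u[(1+bu/a)^2+u^2/a^2]$.

The resemblance to the NEF-GHS density takes the following form.

**Lemma A1.** *For $n\ge1$ and $x=a+bn$, the probability (2) equals*

$$\frac an\,f_{n,\lambda}(x)\,\big(1-(-1)^ne^{-\pi x}\big).$$

Without the last factor, this would be Kendall's formula for the passage time over the line $a+bn$. The factor suggests that a stopping rule should treat odd and even times differently.

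## 3. Splitting an NEF-GHS variate

We work with a larger class of steps. Let $\alpha$ be a symmetric probability measure on the line, and put

$$A(t)=\int e^{-ty}\,\alpha(dy).$$

Fix $\beta>0$ with $A(\beta)<\infty$, and set $q=\beta/A(\beta)$. An **$(\alpha,\beta)$ step** is a sum $X=E+Y$ of independent variables, where $E$ is exponential with rate $\beta$ and $Y$ has law $e^{-\beta y}\alpha(dy)/A(\beta)$. Thus $(E,Y)$ has law

$$q\,e^{-\beta(s+y)}\,ds\,\alpha(dy),\qquad s>0. \tag{3}$$

The mean step is $m=1/\beta-A'(\beta)/A(\beta)$, which decreases with $\beta$.

**Lemma S1.** *Let $X$ be NEF-GHS$(1,\lambda)$, let $U$ be an independent uniform $[0,1]$ variable, and set*

$$E=\frac1\pi\log\frac{1+(1-U)e^{\pi X}}{U},\qquad Y=X-E.$$

*Then $E+Y$ is an $(\alpha,\beta)$ step with $\beta=\pi/2-\arctan\lambda$, where $\alpha$ has the logistic distribution function $F(y)=1/(1+e^{-\pi y})$. In this case $A(t)=t/\sin t$, $q=\sin\beta$ and $m=\lambda$.*

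The splitting does not use $\lambda$.

## 4. The midpoint rule

Let $X_n=E_n+Y_n$, $n\ge1$, be i.i.d. $(\alpha,\beta)$ steps. Let $E_{-1},E_0$ be two more independent exponentials of rate $\beta$, and put

$$S_n=E_{-1}+E_0+X_1+\dots+X_n.$$

The algorithm maintains a level $L$. After every odd number of steps since the last change of $L$, it tests whether the midpoint of $[S_n-E_n,S_n]$ is above $L$. If so, the level moves to the left endpoint of this interval, reflected in the old level if it lies below it.

```
The midpoint rule (a > 0, b ≥ 0)

[Step means: read the next (E,Y); S ← S + E + Y; n ← n + 1.]

n ← 0;  L ← E₋₁;  S ← E₋₁ + E₀
while L ≤ a + bn do
    Step
    while S − E/2 ≤ L do { Step; Step }
    L ← L + |S − E − L|
return T ← n
```

For $\alpha=\delta_0$ and $b=0$, this is the usual Poisson generator based on exponential spacings (Devroye, 1986). The next lemma describes one round of the outer loop, with positions measured from the current level.

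**Lemma M1.** *Assume $m\ge0$. Let $Z_n=E_0+X_1+\dots+X_n$, and let $K$ be the first odd $n$ with $Z_n>E_n/2$. Then $K$ is almost surely finite. The variables*

$$K,\qquad H=|Z_K-E_K|,\qquad G=Z_K-H$$

*are independent, and $H$ and $G$ are exponential with rate $\beta$.*

**Theorem 1.** *Let $a>0$ and $m\ge b\ge0$. The midpoint rule halts almost surely. When it does, $L-a-bT$ and $S_T-L$ are independent exponentials of rate $\beta$, and this pair is independent of $T$. Moreover, $P(T=0)=e^{-\beta a}$ and*

$$P(T=n)=q^ne^{-\beta(a+bn)}\,\frac a{n!}\int(a+bn-y)^{n-1}\,\alpha^{*n}(dy),\qquad n\ge1. \tag{4}$$

*In particular, for $b=0$, $T$ is an exact passage of height $a$ whose offset is gamma with shape 2 and rate $\beta$.*

If $\alpha$ were carried by $(-\infty,0]$, formula (4) would be the classical law of the number served in a busy period (Takács, 1967). For symmetric $\alpha$, the integrand can take both signs.

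**Corollary 1.** *Feed the midpoint rule with NEF-GHS$(1,\lambda)$ variates split as in Lemma S1, where $\lambda\ge b$. Then $T$ has the arcsine distribution (2).*

Two preliminary variates supply $E_{-1}$ and $E_0$. The two exponentials left at the end of one call can start the next. The outputs are then i.i.d., and the algorithm never uses $\lambda$. Wald's (1947) information inequality shows that it wastes at most those two variates.

**Corollary 2.** *For $\lambda>b$, this generator reads on average $2+ka/(\lambda-b)$ variates to deliver $k$ independent variates with law (2). Any generator that is not given $\lambda$, and that halts almost surely with such an output for every $\lambda>b$, reads on average at least $ka/(\lambda-b)$ variates.*

**Remark: time.** As with the Poisson generator, the running time grows linearly with the output. The method is therefore not uniformly fast over the parameters.

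## 5. Two exponentials are needed

**Theorem 2.** *Consider a walk with $(\alpha,\beta)$ steps, where $\alpha\ne\delta_0$ and $m\ge0$. Suppose that it has an exact passage of height $a$ with law (4) for $b=0$, and with offset $\nu$. Put $M(t)=\int e^{tx}\nu(dx)\le\infty$. Then*

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon M(\beta-\varepsilon)>0.$$

*If the same $\nu$ serves for a sequence of heights tending to zero, then*

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^2M(\beta-\varepsilon)>0.$$

Thus no bounded offset is possible. A gamma offset with shape $r$ and rate $\beta$ serves for all heights if and only if $r\ge2$. For $r>2$, one adds to the walk an independent gamma$(r-2)$ variable that the rule ignores.

## 6. Generalization to reciprocal families

Let $S$ be a random walk on the time set $\{0,1,\dots\}$ or a Lévy process on $[0,\infty)$. Write $\mathbb E\,e^{\theta(S_t-S_0)}=e^{t\kappa(\theta)}$, and assume that $\kappa$ is finite near $0$ with $\kappa'(0)>0$.

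Let $\tau$ be a law on the time set with a finite exponential moment. We call $\tau$ **reciprocal** to $S$ at height $a>0$ if

$$\int e^{-t\kappa(\theta)}\,\tau(dt)=e^{-a\theta}\qquad\text{for }\theta\text{ near }0. \tag{5}$$

The variance functions are then related locally by $V_\tau(u)=u^3V(a/u)/a^2$. For $a=1$, this is the relation of Letac and Mora.

We will use either of two side conditions.

(a) $\kappa'(\theta_0)=0$ for some $\theta_0$ interior to the set where $\kappa$ is finite.

(b) For some $\delta>0$ and $C<\infty$, and all $t$ in the time set,
$$\int_{(t,\infty)}e^{\delta(s-t)}\,\tau(ds)\le C\,\tau((t,\infty)).$$

Condition (a) holds whenever $\{\kappa<\infty\}$ is open and the increments can be negative.

**Theorem 3.** *Let $S$ and $\tau$ be as above. If $\tau$ is the law of an exact passage of height $a$, then (5) holds. Conversely, if (5) holds together with (a) or (b), then $\tau$ is the law of an exact passage of height $a$.*

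The converse rests on two lemmas. The second uses band-limited majorants and minorants, a standard Tauberian device (see Korevaar, 2004).

**Lemma R1.** *Let $\Psi$ be a family of functions that are analytic and uniformly bounded on a fixed disc about $0$. Suppose that each $\psi\in\Psi$ satisfies $\psi(0)=1$ and $\psi(-u)=\overline{\psi(u)}$ for real $u$. Then, for all sufficiently small $\varepsilon>0$, every function*

$$(1-|u|/\varepsilon)_+^2\,\psi(u),\qquad\psi\in\Psi,$$

*extended by zero outside $[-\varepsilon,\varepsilon]$, is the characteristic function of a density.*

**Lemma R2.** *Under (5), condition (a) implies condition (b).*

**Remark: non-integer $\rho$.** Consider the Lévy process whose increment over time $\rho$ is NEF-GHS$(\rho,\lambda)$, with $\lambda>0$. Relation (5) determines $\tau$, and the strict arcsine law satisfies it. So every exact passage of this process that has an exponential moment is integer-valued, even though the process may be stopped at any real time.

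**Remark: scope.** The offset constructed for Theorem 3 has heavy tails, and the rule uses the law of $S$. We do not know whether the converse holds without a side condition.

## 7. Proofs

**Proof of Lemma A1.** We have

$$f_1(x)=\frac1{e^{\pi x/2}+e^{-\pi x/2}},\qquad f_2(x)=\frac x{e^{\pi x/2}-e^{-\pi x/2}},\qquad f_{n+2}(x)=\frac{x^2+n^2}{n(n+1)}\,f_n(x).$$

Comparison with (1) gives, by induction,

$$\frac{p_n(x)}{n!}=\frac xn\,f_n(x)\big(e^{\pi x/2}-(-1)^ne^{-\pi x/2}\big).$$

Insert this in (2), and use $\sin\beta=(1+\lambda^2)^{-1/2}$. ∎

**Proof of Lemma S1.** The density of $X$ is $\sin\beta\,e^{-\beta x}F(x)$. The definition of $E$ says that $F(Y)=UF(X)$. Given $X=x$, therefore, $Y$ has density $F'(y)/F(x)$ on $y<x$. So $(E,Y)$ has density $\sin\beta\,e^{-\beta(s+y)}F'(y)$ on $s>0$. Integration gives $A(\beta)=\beta/\sin\beta$ for every $\beta\in(0,\pi)$, and (3) follows. ∎

**Proof of Lemma M1.** Choose $y_0$ with $P(Y_1>-y_0)>0$. The walk $(Z_{2j})$ is nondegenerate with nonnegative drift, so it exceeds $y_0$ infinitely often. Each time, the next $Y$ exceeds $-y_0$ with a fixed positive probability, independently of the past. Since $Z_n-E_n/2\ge Z_{n-1}+Y_n$, $K$ is almost surely finite.

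On any finite set of coordinates, let $Q$ be the product measure under which each $E_i$ has Lebesgue measure on $(0,\infty)$ and each $Y_i$ has law $\alpha$. By (3), on the coordinates $E_0,\dots,E_n,Y_1,\dots,Y_n$,

$$dP=\beta q^ne^{-\beta Z_n}\,dQ. \tag{6}$$

For odd $n$, put $V_n=Z_n-E_n-E_{n-1}$. Both $V_n$ and the event $\{K\ge n\}$ depend only on $E_0,\dots,E_{n-2},Y_1,\dots,Y_n$. Using these coordinates, define the measure

$$R_n(dv)=Q(K\ge n,\ V_n\in dv).$$

We claim that $R_n$ is finite and symmetric, with all moments finite. This holds for $R_1=\alpha$.

Assume the claim for $n$. Let $c_n$ be the mass of $R_n$, and let $r_n(w)=R_n((-\infty,w))$. By symmetry,

$$r_n(w)+r_n(-w)=c_n\quad\text{for almost all }w. \tag{7}$$

Now add the coordinates $E_{n-1}$ and $E_n$. On $\{K\ge n\}$, the pair $(Z_n-E_n,Z_n)$ has $Q$-density $r_n(w)$ on $\{(w,z):w<z\}$. The test at time $n$ succeeds when $w+z>0$. Up to null sets, it therefore succeeds on $\{|w|<z\}$ and fails on $\{w<-|z|\}$.

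On failure, $Z_n$ has $Q$-density

$$\int_{-\infty}^{-|z|}r_n(w)\,dw=\int(-v-|z|)_+\,R_n(dv).$$

This function of $z$ is even. Its $k$th absolute moment is at most $2\int|v|^{k+2}R_n(dv)$, which is finite. Since $V_{n+2}=Z_n+Y_{n+1}+Y_{n+2}$, the measure $R_{n+2}$ is the convolution of this density with $\alpha*\alpha$. The claim follows.

On success, (7) shows that $(|Z_n-E_n|,Z_n)$ has the constant $Q$-density $c_n$ on $\{(h,z):0<h<z\}$. By (6),

$$P(K=n,\ H\in dh,\ G\in dg)=\frac{c_nq^n}{\beta}\cdot\beta e^{-\beta h}dh\cdot\beta e^{-\beta g}dg,\qquad h,g>0.$$

This product form proves the lemma. ∎

**Proof of Theorem 1.** Let the outer loop run forever. Let $K_i$ be the number of steps in round $i$, $H_i$ the rise of the level, and $G_i$ the value of $S-L$ afterwards. Put $H_0=E_{-1}$ and $G_0=E_0$.

Round $i+1$ depends only on $G_i$ and fresh steps. By Lemma M1 and induction, the variables

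$$H_0,\ K_1,\ H_1,\ \dots,\ K_i,\ H_i,\ G_i$$

are independent for each $i$. The $K_j$ are identically distributed, and the other variables are exponential with rate $\beta$. With $n_i=K_1+\dots+K_i$ and $L_i=H_0+\dots+H_i$, we have $S_{n_i}=L_i+G_i$. The rule returns $T=n_I$, where $I$ is the first $i\ge0$ with $L_i>a+bn_i$.

If $b=0$, then $I$ is clearly finite. If $b>0$, then $S_{n_i}/i\to1/\beta$ and $S_{n_i}/n_i\to m>0$ almost surely, so $\mathbb EK_1=1/(\beta m)$. The increments $H_i-bK_i$ are thus nondegenerate with mean $(1-b/m)/\beta\ge0$, and again $I$ is finite.

Condition on $H_0,\dots,H_{i-1},K_1,\dots,K_i$, and put $L_{-1}=0$. On $\{I\ge i\}$, the number $a+bn_i-L_{i-1}$ is nonnegative, and $I=i$ exactly when $H_i$ exceeds it. By lack of memory, the excess and $G_i$ are then independent exponentials of rate $\beta$. This proves the independence assertion.

It remains to find the law of $T$. Include $E_{-1}$ among the coordinates, so that $dP=\beta^2q^ne^{-\beta S_n}dQ$. By what we have just shown,

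$$Q(T=n,\ S_n-a-bn\in dx)=d_n\,x\,dx\quad(x>0),\qquad d_n=P(T=n)\,q^{-n}e^{\beta(a+bn)}.$$

The left side does not involve $\beta$. Every $t\in(0,\beta]$ is admissible in place of $\beta$, because the mean step decreases with $\beta$, and it yields the same numbers $d_n$. Since the probabilities sum to one,

$$\sum_{n\ge0}d_n\Big(\frac{t\,e^{-bt}}{A(t)}\Big)^n=e^{at},\qquad0<t\le\beta. \tag{8}$$

Lagrange inversion gives $d_0=1$ and, for $n\ge1$,

$$d_n=\frac an\,[t^{n-1}]\,e^{(a+bn)t}A(t)^n=\frac a{n!}\int(a+bn-y)^{n-1}\,\alpha^{*n}(dy).$$

This is (4). ∎

**Proof of Corollary 1.** Here $t/A(t)=\sin t$. Identity (8) with $b=0$ and $a=x$ shows that

$$p_n(x)=x\int(x-y)^{n-1}\,\alpha^{*n}(dy),\qquad n\ge1.$$

Taking $x=a+bn$ turns (4) into (2). ∎

**Proof of Corollary 2.** Our generator reads $2+T_1+\dots+T_k$ variates, which gives the first statement.

For the second, take $\lambda'>b$ different from $\lambda$, with corresponding $\beta'$. The Kullback–Leibler divergence of one input under $\lambda$ from one under $\lambda'$ is

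$$D=\log\frac{\sin\beta}{\sin\beta'}-(\beta-\beta')\lambda>0.$$

By (2) and the identity $a+b\,\mathbb ET=\lambda\,\mathbb ET$, the divergence for one output is $D\,\mathbb ET$.

Suppose that a generator reads $N$ inputs, with $\mathbb EN<\infty$ under $\lambda$. By Wald's identity, the divergence for all the data it sees is $D\,\mathbb EN$. Passing from the data to the output cannot increase the divergence. Hence $\mathbb EN\ge k\,\mathbb ET$. ∎

**Proof of Theorem 2.** If $M$ is infinite somewhere in $(0,\beta)$, it is infinite from there on, and there is nothing to prove. Otherwise let $t=\beta-\varepsilon$ with $0<\varepsilon<\beta$. We have

$$\mathbb Ee^{tX_1}=qA(\varepsilon)/\varepsilon,\qquad P(T=0)=e^{-\beta a},\qquad P(T=1)=aqe^{-\beta a}.$$

By the definition of an exact passage, $\mathbb E[e^{tS_n};T=n]=P(T=n)e^{at}M(t)$. Removing the paths stopped at times $0$ and $1$, we obtain

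$$J_a(t):=\mathbb E[e^{tS_1};T>1]=q\,M(t)\,e^{-a\varepsilon}\Big(A(\varepsilon)\frac{e^{a\varepsilon}-1}{\varepsilon}-a\Big).$$

This is positive because $A\ge1$, and it is log-convex in $t$ by Hölder's inequality. A finite convex function on a bounded interval is bounded below, so $J_a$ is bounded away from zero. The bracket is asymptotic to $a^2\varepsilon/2$ as $\varepsilon\downarrow0$. This proves the first claim.

Along a sequence of heights tending to zero, $J_a(t)/a$ converges to $qM(t)(A(\varepsilon)-1)$. The limit is log-convex, and it is positive since $\alpha\ne\delta_0$. It too is bounded away from zero. As $A(\varepsilon)-1=O(\varepsilon^2)$, the second claim follows. ∎

**Proof of Lemma R1.** The density

$$\omega(x)=\frac2\pi\,\frac{x-\sin x}{x^3}$$

has characteristic function $(1-|u|)_+^2$. It lies between two positive multiples of $(1+x^2)^{-1}$, and $|\omega'(x)|\le C(1+x^2)^{-1}$. Since $1+x^2\le2(1+(x-s)^2)(1+s^2)$, the mean value theorem gives

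$$|\omega(x-y)-\omega(x)|\le C'|y|(1+y^2)\,\omega(x). \tag{9}$$

Let $\eta$ be a smooth, real, even function that equals $1$ near $0$ and has compact support inside the disc. For $\psi\in\Psi$, let $g$ be the function with Fourier transform $\eta\psi$. It is real and has integral $1$. Cauchy's estimates and five integrations by parts give $|g(y)|\le C''(1+|y|)^{-5}$, uniformly over $\Psi$.

Put $\nu(x)=\varepsilon\omega(\varepsilon x)$, where $\varepsilon\le1$ and $\eta=1$ on $[-\varepsilon,\varepsilon]$. By (9),

$$|\nu*g(x)-\nu(x)|\le C'\varepsilon\,\nu(x)\int|y|(1+y^2)|g(y)|\,dy.$$

For small $\varepsilon$, the right side is at most $\nu(x)$ for all $x$ and all $\psi$. Then $\nu*g$ is a density, and it has the required characteristic function. ∎

**Proof of Lemma R2.** Under (a), $\kappa$ is strictly convex, $\theta_0<0$, and $\gamma=-\kappa(\theta_0)>0$. The inverse $\kappa^{-1}:(-\gamma,0]\to(\theta_0,0]$ is real analytic. By (5),

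$$\int e^{-pt}\,\tau(dt)=\exp(-a\kappa^{-1}(p))$$

near $p=0$. A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II). The identity therefore extends to all of $(-\gamma,0]$. By monotone convergence, $\sigma(dt)=e^{\gamma t}\tau(dt)$ is a finite measure.

Since $\kappa''(\theta_0)>0$, the Laplace transform of $\sigma$ equals $g(\sqrt p)$ for small $p>0$, where $g$ is analytic near $0$ and $c=-g'(0)>0$. By analyticity and continuity, this remains true for small complex $p$ with $\Re p\ge0$.

The density $\ell(t)=(4\pi t^3)^{-1/2}e^{-1/(4t)}$ on $t>0$ has Laplace transform $e^{-\sqrt p}$. The function $g(z)-ce^{-z}$ has no linear term. On some interval $[-u_0,u_0]$, therefore,

$$\int e^{-iut}\big(\sigma(dt)-c\,\ell(t)\,dt\big)=g_0(iu)+(iu)^{3/2}g_1(iu),$$

with $g_0$ and $g_1$ analytic. The right side has an absolutely continuous derivative.

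Let $k$ be a real Schwartz function whose Fourier transform is supported in $(-u_0,u_0)$. Two integrations by parts in the inversion formula give $k*\sigma(t)-c\,k*\ell(t)=O(t^{-2})$. Hence

$$t^{3/2}\,k*\sigma(t)\longrightarrow\frac c{\sqrt{4\pi}}\int k\qquad(t\to\infty). \tag{10}$$

Choose such a function $k_0\ge0$ with $k_0\ge1$ on $[-1,1]$. Then (10) gives $\sigma([t,t+1])\le C_1t^{-3/2}$ for large $t$.

Next take $k_1(s)=(1-s^2/B^2)k_0(s)$, with $B$ so large that $\int k_1>0$. Its Fourier transform is also supported in $(-u_0,u_0)$, and $k_1\le(\max k_0)\mathbf 1_{(-B,B)}$. So (10) gives $\sigma((t,t+2B))\ge c_1t^{-3/2}$ for large $t$, with $c_1>0$.

For all $t$ beyond some $t_0$, it follows that

$$\tau((t,\infty))\ge c_1e^{-2\gamma B}\,t^{-3/2}e^{-\gamma t}$$

and

$$\int_{(t,\infty)}e^{\gamma(s-t)/2}\,\tau(ds)\le C_1t^{-3/2}e^{-\gamma t}\sum_{j\ge0}e^{-\gamma j/2}.$$

For $t\le t_0$, the last integral is bounded and $\tau((t,\infty))\ge\tau((t_0,\infty))>0$. Thus (b) holds with $\delta=\gamma/2$. ∎

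**Proof of Theorem 3.** Let $T\sim\tau$ be an exact passage with offset $\nu$, and choose $\delta>0$ with $\mathbb Ee^{\delta T}<\infty$. For small real $u$, the martingale $\exp(iuS_t-t\kappa(iu))$, stopped at $T$, is bounded in modulus by $e^{\delta T}$. Optional stopping and independence give

$$\hat\nu(u)=e^{iau}\,\hat\nu(u)\int e^{-t\kappa(iu)}\,\tau(dt),$$

where $\hat\nu$ is the characteristic function of $\nu$. It does not vanish near $0$, so (5) follows by analytic continuation.

For the converse, we may assume (b) by Lemma R2. Let $\mu_t$ be the law of $S_t-S_0$, and define the signed measures

$$D_t=\mu_t-\delta_a*\int_{[0,t]}\mu_{t-s}\,\tau(ds).$$

Relation (5) extends to small complex $\theta$. For $u$ in an interval about $0$ that does not depend on $t$, it gives

$$\hat D_t(u)=e^{iau}\int_{(t,\infty)}e^{-(s-t)\kappa(iu)}\,\tau(ds).$$

If $\tau((t,\infty))=0$, the right side vanishes. For the other values of $t$, divide it by $\tau((t,\infty))$. By (b), the resulting family satisfies the hypotheses of Lemma R1. So for small $\varepsilon$, the density $\nu$ with $\hat\nu(u)=(1-|u|/\varepsilon)_+^2$ satisfies

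$$\nu*D_t\ge0\qquad\text{for every }t. \tag{11}$$

In discrete time, let $h_n$ be the density of $\nu*D_n$, and let $v_n(x)=\tau(\{n\})\nu(x-a)$. Then

$$h_0+v_0=\nu,\qquad h_n+v_n=h_{n-1}*\mu_1\quad(n\ge1).$$

Start the walk from $\nu$. If it has not stopped before time $n$ and is then at $x$, stop it with probability $v_n(x)/(h_n(x)+v_n(x))$. By induction, $S_n$ has density $h_n$ on $\{T>n\}$ and density $v_n$ on $\{T=n\}$. Thus $(T,S_T)$ has law $\tau\otimes(\nu*\delta_a)$, as required.

In continuous time we use the following theorem of Rost (1971). Let $U$ be the potential kernel of a standard Markov process. Let $\pi_0,\pi_1$ be probability measures such that $\pi_0U$ is $\sigma$-finite and $\pi_1U\le\pi_0U$. Then the process started from $\pi_0$ has law $\pi_1$ at some randomized stopping time.

Apply this to the space-time process $(t,S_t)$, with $\pi_0=\delta_0\otimes\nu$ and $\pi_1=\tau\otimes(\nu*\delta_a)$. The measure $\pi_0U=dt\,(\nu*\mu_t)(dx)$ is $\sigma$-finite, and by (11),

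$$\pi_0U-\pi_1U=dt\,(\nu*D_t)(dx)\ge0.$$

The stopping time given by Rost's theorem is an exact passage of height $a$ with law $\tau$. ∎
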